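# Stable convergence of non-convex SGD for every step-size exponent and every momentum: sharp rates and a phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally on its limit, stochastic gradient descent (SGD) on a non-convex objective is known to be asymptotically normal for step sizes $n^{-\alpha}$ with $\alpha\in(1/2,1)$. We treat every $\alpha\in(0,1)$ and every momentum $\beta\in[0,1)$, assuming $p>2$ noise moments. First, on smooth strict-saddle objectives, the last iterate follows an Edgeworth-corrected Gaussian mixture with the optimal error exponent $\alpha(p-2)/2$. This holds for discrete noise, and also when the iterates do not converge. Second, for $\alpha p>1$, the error in the conditional central limit theorem has the sharp exponent $\min\{\alpha/2,\,1-\alpha,\,\alpha(p-2)/2,\,\alpha p-1\}$. The last entry is caused by late changes of basin. Third, for noise with tail index $\theta$, we find a transition at $\alpha\theta=1$. Above it we compute the exact contribution of basin changes. At and below it, if the basins communicate, the iterates almost surely diverge, yet stable convergence persists with explicit weights that do not depend on the initialization.

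**Keywords:** stochastic gradient descent; momentum; stable convergence; Gaussian mixture; metastability

## 1. Introduction

Many estimation problems amount to minimizing a function

$$F(x)=\mathbb E[f(x,\xi)],\qquad x\in\mathbb R^d,\tag{1.1}$$

from i.i.d. observations $\xi_1,\xi_2,\ldots$. Starting from a fixed $(x_0,v_0)$, SGD with momentum (m-SGD) performs the updates

$$v_n=\beta v_{n-1}+\eta_n\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-v_n,\qquad \eta_n=\eta n^{-\alpha}.\tag{1.2}$$

The choice $\beta=0$ gives vanilla SGD. We call $\gamma_n=\eta_n/(1-\beta)$ the effective step size.

When $F$ has several local minima, the limit $X$ of the iterates is random. Bonnerjee, Han and Wu (2025, Theorems 1 and 4) show that, at a nondegenerate local minimum $a$,

$$\gamma_n^{-1/2}(x_n-a)\mid\{X=a\}\xrightarrow{w}N(0,\Sigma_a).\tag{1.3}$$

They use this to model the endpoints of repeated runs by a Gaussian mixture. Their result requires $\alpha\in(1/2,1)$ and a momentum below a threshold that never exceeds $1/3$. It gives no error bound.

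Conditioning on $X$ is the obstacle to going further. The event $\{X=a\}$ depends on the entire future, so an error bound must account for both delays at saddles and later jumps between basins. For small $\alpha$ these jumps may never stop, and then $X$ does not exist. We therefore condition on the local minimum $a_n$ nearest to $x_n$, and study the process $(a_n)$ separately.

### 1.1. Our contribution

- **A mixture theorem for all $\alpha$ and $\beta$.** Theorem 1 approximates the law of $\gamma_n^{-1/2}(x_n-a_n)$, jointly with $a_n$ and the first half of the data. The error exponent is optimal. No density, non-lattice or Cramér condition is imposed.
- **The sharp rate in (1.3).** Theorem 5 gives the rate whenever $\alpha p>1$. For $p>3$ it is $n^{-\alpha/2}+n^{\alpha-1}+n^{1-\alpha p}$, with no logarithmic factor.
- **A phase transition.** Theorem 6 treats power-law noise. Just above the threshold $\alpha\theta=1$, the leading constant of the error in (1.3) is set by the global geometry of the basins. At and below the threshold, we identify the limit that replaces (1.3).

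These theorems assume more about smoothness and the landscape than (1.3) does. Proposition 7 shows that removing the momentum restriction from (1.3) needs no additional assumption.

### 1.2. Some related work

Central limit theorems on the event of convergence go back to Pelletier (1998); see also Fort (2015) and, for momentum methods, Barakat et al. (2021). They give no rate of distributional convergence. Zhong et al. (2023) bound error moments on that event, for sub-Gaussian noise and $\alpha$ in a subinterval of $(1/2,1)$. With constant steps, Lee et al. (2026) prove a last-iterate central limit theorem for fixed $\beta\in[0,1)$, and Li and Wu (2026) approximate invariant laws by Gaussian mixtures.

The closest quantitative result we know is that of Haque et al. (2026). With third moments and a global drift towards a single root, they obtain the Wasserstein rate $n^{-\alpha/2}\log n+n^{\alpha-1}$ and observe the crossover at $\alpha=2/3$. Konakov and Mammen (2023) prove local limit theorems for noise with a smooth density, and Dippon (2008) studies Edgeworth expansions in stochastic approximation. Our perturbation series is in the spirit of the parametrix method of Konakov and Mammen, but its smoothness comes from an artificial initial condition instead of the noise.

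Pavlyukevich (2008) found the dichotomy between freezing and mixing for one-dimensional jump diffusions with decaying Lévy noise. Markov chain limits at constant noise level appear in Imkeller and Pavlyukevich (2008) and, for SGD, in Wang et al. (2022). We borrow their principle that one large jump causes a transition. We establish the dichotomy for (1.2) in any dimension, with momentum and state-dependent noise, jointly with the Gaussian fluctuations.

Our use of the distance to a center-stable manifold follows Pemantle (1990) and Brandière and Duflo (1996). The division of time into windows is standard (Benaïm, 1999).

### 1.3. Organization of the paper

Section 2 presents the mixture approximation, Section 3 analyzes its weights, and Section 4 concludes. Appendix A gives examples proving sharpness. Appendices B and C contain the global and local estimates, respectively.

### 1.4. Notation

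Let $\mathcal F_n=\sigma(\xi_1,\ldots,\xi_n)$, $b=\beta/(1-\beta)$ and $\tau_n=1/(n\gamma_n)\asymp n^{\alpha-1}$. Put $D_n(a)=|x_n-a|+|v_n|$. As in Bonnerjee, Han and Wu, we use $y_n=x_n-bv_n$, which satisfies

$$y_n=y_{n-1}-\gamma_n\nabla f(x_{n-1},\xi_n),\qquad v_n=\beta v_{n-1}+(1-\beta)\gamma_n\nabla f(x_{n-1},\xi_n).\tag{1.4}$$

The closed $h$-neighborhood of a set $B$ is $B^h$. Positive constants $c,C$ may depend on all fixed parameters, but not on time indices. Estimates are asserted for sufficiently large time indices.

## 2. Convergence to a Gaussian mixture

Fix $p>2$. Let $S(x)=\mathbb E[\nabla f(x,\xi)\nabla f(x,\xi)^\top]$, and let $J_0$ be the set of critical points of $F$ with positive definite Hessian.

**Assumption 2.1 (Growth).** The function $F$ is $C^5$ and bounded below, $\nabla F$ is Lipschitz, and $|\nabla F(x)|\ge c|x|-C$. Moreover, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$, $\|\nabla f(x,\xi)\|_{L^p}\le C(1+|x|)$, and $S$ is continuous.

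**Assumption 2.2 (Strict saddles).** At every critical point $x\notin J_0$, the Hessian has an eigenvector $u$ with negative eigenvalue such that $u^\top S(x)u>0$.

Saddles may be non-isolated and may have singular Hessians. Some condition on the noise is unavoidable, since a chain started at rest where $\nabla f(x,\xi)=0$ almost surely never moves.

The critical set is compact, and $J_0$ contains the global minimizers. An accumulation point of $J_0$ would have a positive semidefinite Hessian. It would therefore belong to $J_0$ and be an isolated critical point, which is impossible. Thus $J_0$ is finite and nonempty, and the saddles form a compact set.

**Assumption 2.3 (Local regularity).** Let $s=\lceil p\rceil$. On a closed ball around each $a\in J_0$, the function $f(\cdot,\xi)$ is $C^{s+2}$ and

$$M(\xi):=1+\max_{1\le j\le s+2}\ \sup_x|\nabla^jf(x,\xi)|\in L^p.$$

With $A=\nabla^2F(a)$, the solution of $A\Sigma_a+\Sigma_aA=S(a)$ is positive definite.

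Write $\phi_a$ and $\Phi_a$ for the density and law of $N(0,\Sigma_a)$. Using the summation convention, define

$$\mathcal L_2\psi=\tfrac12S_{ij}(a)\partial_{ij}\psi,\qquad \mathcal L_0\psi=\operatorname{div}(Az\,\psi)+\mathcal L_2\psi,$$

$$\mathcal L_1\psi=\tfrac12\operatorname{div}\big(\nabla^3F(a)[z,z]\psi\big)+\tfrac12\partial_{ij}\big(z_l\,\partial_lS_{ij}(a)\,\psi\big)+\tfrac16\mathbb E[(\partial_if\,\partial_jf\,\partial_lf)(a,\xi)]\,\partial_{ijl}\psi.$$

For $p\le3$, set $\mathcal L_1=0$ instead. In coordinates that diagonalize $A$, differentiating the identity $\mathcal L_0\phi_a=0$ gives

$$\mathcal L_0\partial^\nu\phi_a=-\Big(\sum_i\nu_iA_{ii}\Big)\partial^\nu\phi_a.\tag{2.1}$$

Hence $\mathcal L_0$ is invertible on polynomial multiples of $\phi_a$ with integral zero. Define polynomials of degrees at most three and two by

$$P_a^{(1)}\phi_a=-\mathcal L_0^{-1}\mathcal L_1\phi_a,\qquad P_a^{(2)}\phi_a=\alpha\mathcal L_0^{-2}\mathcal L_2\phi_a.$$

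Finally, let $a_n$ be the point of $J_0$ nearest to $x_n$, with a fixed rule for ties, and put $Z_n=\gamma_n^{-1/2}(x_n-a_n)$.

**Theorem 1.** *Grant Assumptions 2.1–2.3. Let $\alpha\in(0,1)$, $\beta\in[0,1)$ and $\eta,\delta>0$, and put $R_n=n^{-\alpha(p-2)/2+\delta}$. There are $\kappa>0$ and deterministic polynomials $P_{n,a}$, with degrees and coefficients bounded in $n$, such that*

$$\left|\mathbb P(E,\,a_n=a,\,Z_n\in B)-\mathbb P(E,\,a_n=a)\int_BP_{n,a}\phi_a\right|\le CR_n+C\,\Phi_a\big((\partial B)^{\exp(-n^\kappa)}\big)^{1/2}\tag{2.2}$$

*for all $a\in J_0$, $E\in\mathcal F_{\lfloor n/2\rfloor}$ and Borel sets $B$. Coefficientwise,*

$$P_{n,a}=1+\sqrt{\gamma_n}\,P_a^{(1)}+\tau_nP_a^{(2)}+O\big(R_n+n^\delta(\gamma_n+\tau_n^2)\big).\tag{2.3}$$

*The exponent $\alpha(p-2)/2$ in (2.2) cannot be increased.*

**Remark.** Convex sets satisfy $\Phi_a((\partial B)^h)\le Ch$ (Bhattacharya and Rao, 1976, Corollary 3.2), so the last term of (2.2) is negligible for them. It is also negligible for arbitrary unions of cells in a grid of polynomially small mesh. Thus the approximation holds in total variation after rounding to such a grid. For smooth finite sums, $p$ is arbitrary and the expansion is accurate to every polynomial order, although $x_n$ takes only finitely many values.

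### 2.1. Proof of Theorem 1

We use three results, stated under the assumptions of the theorem. The first says that leaving a minimum essentially requires a large step.

**Lemma 2.** *For $a\in J_0$ and $r>0$ there is $r'>0$ with the following property. Let $j<j'$ and $\lambda\in[\gamma_j^{1/2},1]$, and set*

$$\mathsf e=\inf\{k>j:D_k(a)>r\},\qquad \mathsf s=\inf\{k>j:\gamma_k|\nabla f(x_{k-1},\xi_k)|>\lambda\},$$

$$W=\gamma_j^{p-1}+\sum_{j<k\le j'}\gamma_k^p.$$

*On $\{D_j(a)\le r'\}$,*

$$\mathbb P(\mathsf e\le j',\,\mathsf e<\mathsf s\mid\mathcal F_j)\le C(\gamma_j+\lambda^p)W,\qquad \mathbb P(\mathsf s\le\mathsf e\wedge j'\mid\mathcal F_j)\le C\lambda^{-p}W.$$

*In particular, taking $\lambda=1$ gives $\mathbb P(\mathsf e\le j'\mid\mathcal F_j)\le CW$.*

The second places the chain near some minimum at any given late time.

**Proposition 3.** *For every $r>0$, $\mathbb P(D_n(a_n)>r)\le C\gamma_n^{p-1}(\log n)^5$.*

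The third couples the iterate with a random vector that has a density.

**Proposition 4.** *For $a\in J_0$ there are $\kappa,r'>0$, integers $m=m_n\in[n/2,n]$ with $n-m\le n^\delta/\gamma_n$, and polynomials $P_{n,a}$ with bounded degrees and coefficients satisfying (2.3), for which the following holds. On an enlarged probability space there is $\widetilde Z_n$, independent of $\mathcal F_m$, whose density is within $CR_n$ of $P_{n,a}\phi_a$ in $L^1$, and*

$$\mathbb P\Big(D_m(a)\le r',\ |\gamma_n^{-1/2}(x_n-a)-\widetilde Z_n|>e^{-n^\kappa}\Big)\le CR_n.$$

To prove the theorem, take $r'$ small and let $G=\{D_m(a)\le r'\}$. Apply Proposition 3 at time $m$, and then Lemma 2 at each minimum. This gives

$$\mathbb P(G\,\triangle\,\{a_n=a\})\le Cn^\delta\gamma_n^{p-1}\le CR_n.$$

If $|Z_n-\widetilde Z_n|\le h$ and exactly one of these points lies in $B$, then $\widetilde Z_n\in(\partial B)^h$. By Cauchy–Schwarz, the latter event has probability at most $CR_n+C\Phi_a((\partial B)^h)^{1/2}$.

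Up to the right side of (2.2), the first probability in (2.2) therefore equals

$$\mathbb P(E\cap G,\,\widetilde Z_n\in B)=\mathbb P(E\cap G)\,\mathbb P(\widetilde Z_n\in B).$$

The density estimate now proves (2.2). Optimality is shown in Appendix A. ∎

## 3. Analysis of the mixture weights

When $x_n\to X$ and $\mathbb P(X=a)>0$, we measure the error in (1.3) by

$$d_n(a)=\sup_{B\text{ convex}}\big|\mathbb P\big(\gamma_n^{-1/2}(x_n-a)\in B\mid X=a\big)-\Phi_a(B)\big|.$$

**Theorem 5.** *In the setting of Theorem 1, suppose $\alpha p>1$. Then $x_n\to X\in J_0$ almost surely, and $\mathbb P(a_n\ne X)\le Cn^{1-\alpha p}$. If $\mathbb P(X=a)>0$, then*

$$d_n(a)=\sup_{B\text{ convex}}\left|\int_B\big(\sqrt{\gamma_n}P_a^{(1)}+\tau_nP_a^{(2)}\big)\phi_a\right|+O\big(R_n+n^\delta(\gamma_n+\tau_n^2)+n^{1-\alpha p}\big).\tag{3.1}$$

*Consequently, for every $\delta>0$,*

$$d_n(a)\le C\big(n^{-\alpha/2}+n^{\alpha-1}+n^{-\alpha(p-2)/2+\delta}+n^{1-\alpha p}\big).\tag{3.2}$$

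*The exponent $\min\{\alpha/2,1-\alpha,\alpha(p-2)/2,\alpha p-1\}$ cannot be increased.*

*Proof.* For every $r>0$, Proposition 3 and Lemma 2 with $j'\to\infty$ give

$$\mathbb P\Big(\sup_{k\ge n}D_k(a_n)>r\Big)\le Cn^{1-\alpha p}.$$

Since $J_0$ is finite, this proves convergence and the bound on $\mathbb P(a_n\ne X)$. We may thus replace $a_n$ by $X$ in Theorem 1 at that cost, which gives (3.1). Taking $\delta$ small gives (3.2). Sharpness is shown in Appendix A. ∎

To evaluate the last term in (3.2), and to pass beyond the threshold, we specify the tails. Let $\mathfrak B_a$ be the basin of attraction of $a$ for the flow $\dot x=-\nabla F(x)$. It is an open set.

**Assumption 3.1 (Power tails).** For some $\theta>2$, Assumptions 2.1–2.3 hold for all $p\in(2,\theta)$. For each $a\in J_0$ there is a measure $\Lambda_a$ on $\mathbb R^d\setminus\{0\}$, finite outside every neighborhood of zero, such that

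$$t^\theta\,\mathbb P(-\nabla f(x,\xi)/t\in U)\to\Lambda_a(U)\qquad(t\to\infty,\ x\to a)$$

whenever the Borel set $U$ is bounded away from zero and $\Lambda_a(\partial U)=0$. The measure $\Lambda_a$ is concentrated on $\bigcup_{a'\in J_0}(\mathfrak B_{a'}-a)$.

Define a Markov generator $Q$ on $J_0$ by $Q(a,a')=\Lambda_a(\mathfrak B_{a'}-a)$ for $a'\ne a$, with rows summing to zero.

**Theorem 6.** *Grant Assumption 3.1, and let $\alpha\in(0,1)$ and $\beta\in[0,1)$.*

*(i) Suppose $\alpha\theta>1$, and put $\Gamma_n=n\gamma_n^\theta/(\alpha\theta-1)$. Then*

$$\mathbb E\big|\mathbb P(X=a\mid\mathcal F_n)-\mathbf 1\{a_n=a\}-\Gamma_nQ(a_n,a)\big|=o(\Gamma_n).\tag{3.3}$$

*If also $\alpha\theta-1<\min\{\alpha/2,1-\alpha,\alpha(\theta-2)/2\}$ and $\mathbb P(X=a)>0$, then*

$$\frac{d_n(a)}{\Gamma_n}\longrightarrow\sum_{a'\ne a}\frac{\mathbb P(X=a')}{\mathbb P(X=a)}\,Q(a',a).\tag{3.4}$$

*(ii) Suppose $\alpha\theta\le1$, $|J_0|\ge2$, and $Q$ is irreducible with stationary law $\pi$. Then almost surely $(x_n)$ does not converge. Nevertheless, for every $E\in\sigma(\xi_1,\xi_2,\ldots)$ and every convex $B$,*

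$$\mathbb P(E,\,a_n=a,\,Z_n\in B)\longrightarrow\mathbb P(E)\,\pi(a)\,\Phi_a(B).\tag{3.5}$$

**Remark.** The weights $\pi$ do not depend on $x_0,v_0,\eta,\alpha$ or $\beta$. In regime (ii), independent runs from a single starting point therefore represent every local minimum, in known proportions.

The qualitative statement (1.3) holds for all momenta under purely local conditions. The proof, in Appendix C.4, is the classical linearization.

**Proposition 7.** *Suppose only that $F$ is $C^2$ near $a\in J_0$, that $\nabla f(a,\xi)\in L^2$, and that near $a$ we have $\mathbb E\nabla f=\nabla F$ and $\|\nabla f(x,\xi)-\nabla f(a,\xi)\|_{L^2}\le C|x-a|$. For $\alpha\in(1/2,1)$ and every $\beta\in[0,1)$, the limit (1.3) holds conditionally on any event $E\subseteq\{x_n\to a\}$ in $\sigma(\xi_1,\xi_2,\ldots)$ of positive probability.*

### 3.1. Key result for Theorem 6

Over suitable blocks of time, $(a_n)$ moves according to $Q$. The following result is proved in Appendix B.3.

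**Proposition 8.** *Grant Assumption 3.1. Let $\kappa_0=\min\{\alpha,1-\alpha\}/4$ and $N_n=\lceil n^{\kappa_0}/\gamma_n\rceil$. Uniformly in $N_n\le N\le3N_n$, with $h=N\gamma_n^\theta$,*

$$\mathbb E\big|\mathbb P(a_{n+N}=a'\mid\mathcal F_n)-\mathbf 1\{a_n=a'\}-hQ(a_n,a')\big|=o(h).$$

*Proof of Theorem 6.* For (i), apply Theorem 5 with $p$ close to $\theta$. Put $n_0=n$, $n_{i+1}=n_i+N_{n_i}$ and $h_i=N_{n_i}\gamma_{n_i}^\theta$. Then $\sum_ih_i\sim\Gamma_n$ and $\sup_i\mathbb P(a_{n_i}\ne a_n)\to0$. Write $\mathbf 1\{X=a\}-\mathbf 1\{a_n=a\}$ as a telescoping sum along $(n_i)$. Applying Proposition 8 to each term proves (3.3).

For convex $B$, define

$$e_{a'}(B)=\mathbb P\big(a_n=a',\,\gamma_n^{-1/2}(x_n-a)\in B\big)-\mathbb P(a_n=a')\Phi_a(B).$$

Under the additional condition on $\alpha$, Theorem 1 gives $\sup_B|e_a(B)|=o(\Gamma_n)$. Hence (3.3) yields

$$\mathbb P(X=a)\,d_n(a)=\Gamma_n\sup_B\Big|\sum_{a'\ne a}Q(a',a)e_{a'}(B)\Big|+o(\Gamma_n).$$

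We always have $|e_{a'}(B)|\le\mathbb P(a_n=a')$. For the centered ball of radius $\log n$ and $a'\ne a$, we have $e_{a'}(B)\to-\mathbb P(X=a')$. This proves (3.4).

For (ii), first let $E$ depend on finitely many observations. For large $j$ and $n\ge2j$, divide $(j,n]$ into blocks allowed by Proposition 8, using the shortest length until the remainder is itself allowed. Let $n_i$ be their endpoints and $h_i$ the corresponding values of $h$. The row vectors $u_i=(\mathbb P(E,a_{n_i}=a)-\mathbb P(E)\pi(a))_a$ sum to zero and satisfy

$$u_{i+1}=u_i(I+h_iQ)+o(h_i).$$

On vectors summing to zero, all eigenvalues of $Q$ have negative real part. In a suitable Euclidean norm, therefore, $\|u_{i+1}\|\le(1-ch_i)\|u_i\|+o(h_i)$. Since $\sum_k\gamma_k^\theta=\infty$, letting $n\to\infty$ and then $j\to\infty$ gives $\mathbb P(E,a_n=a)\to\mathbb P(E)\pi(a)$. Theorem 1 now gives (3.5), which extends to general $E$ by approximation.

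Take $B=\mathbb R^d$ and $E=\{a_n=a\text{ eventually}\}$. Then $\mathbb P(E)=\mathbb P(E)\pi(a)$, so $\mathbb P(E)=0$. By Proposition 3, a limit of $(x_n)$ must almost surely lie in $J_0$. Convergence thus has probability zero. ∎

## 4. Conclusion

The Gaussian mixture description of non-convex SGD holds for every exponent $\alpha\in(0,1)$ and every fixed momentum. The noise tails decide whether the weights remember the initialization, and can determine the leading error of conditional inference. Our constants are not uniform as $\beta\uparrow1$, and we do not treat momentum schedules tending to one or degenerate minima.

## Appendix A. Examples: sharpness of the exponents

Take $d=1$, $\beta=0$ and $f(x,\xi)=F(x)-\xi x$. In the first two examples, $\xi$ is symmetric and $\mathbb P(\xi>t)\sim t^{-\theta}$, where $\theta>p$ is arbitrarily close to $p$.

**The exponent $\alpha(p-2)/2$.** Let $F(x)=x^2/2$ and $x_0=0$. Then $Z_n=\sum_kc_{k,n}\xi_k$, and $c_{k,n}\asymp\sqrt{\gamma_n}$ for the last $\lceil1/\gamma_n\rceil$ indices. Lévy's inequality for independent symmetric summands gives

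$$\mathbb P(|Z_n|>\log n)\ge\tfrac12\mathbb P\Big(\max_k|c_{k,n}\xi_k|>\log n\Big)\ge c\gamma_n^{\theta/2-1}(\log n)^{-\theta}.$$

For any polynomials with bounded degrees and coefficients, $\int_{|z|>\log n}|P_n|\phi_0$ decays faster than every power of $n$. This proves optimality in (2.2), and gives the same lower bound for $d_n$.

**The exponent $\alpha p-1$.** Let $F$ satisfy Assumption 2.1 and have exactly three critical points, all nondegenerate: minima $a_-<0<a_+$ and a maximum at zero. Then Assumption 3.1 holds, with $Q(a_\pm,a_\mp)=|a_\pm|^{-\theta}$.

If $\alpha\theta>1$, then (3.3) shows that both limits have positive probability and that $\mathbb P(a_n=a_-,X=a_+)\asymp n^{1-\alpha\theta}$. Testing with $B=[-\log n,\log n]$ gives $d_n(a_+)\ge cn^{1-\alpha\theta}$. If $\alpha\theta\le1$, Theorem 6(ii) applies with $\pi(a_\pm)\propto|a_\pm|^\theta$. In particular, almost sure convergence can fail whenever $\alpha p<1$.

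**The exponents $\alpha/2$ and $1-\alpha$.** Let $F(x)=x^2/2$, and let $\xi$ be bounded and centered with $\mathbb E\xi^3\ne0$. Then $P_0^{(1)}$ is nonzero and odd, while $P_0^{(2)}$ is nonzero and even. The supremum in (3.1) is a norm on their span. Hence $d_n\asymp\sqrt{\gamma_n}+\tau_n$.

## Appendix B. Auxiliary results on the global dynamics

### B.1. Proof of Lemma 2

The second inequality follows from Markov's inequality and a union bound. The first is a consequence of the next lemma. Apply it with $O$ a small ball around $a$ and $\ell$ strictly between $F(a)$ and $\min_{\partial O}F$.

**Lemma 9.** *Let $p\ge2$ and let $O$ be bounded and open. On a compact neighborhood $\mathcal N$ of $\overline O$, suppose that $F$ is $C^2$ and that $\nabla f$ is unbiased with bounded $p$th moments. Suppose $\ell<\min_{\partial O}F$ and $\nabla F\ne0$ on $\overline O\cap\{F\ge\ell\}$. Fix any sufficiently small $\rho>0$, and let $\mathsf e$ be the first $k>j$ with $y_k\notin O$ or $|v_k|>\rho$. Then the bounds of Lemma 2 hold on $\{y_j\in O,\ F(y_j)\le\ell,\ |v_j|\le\rho\}$.*

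*Proof.* Again only the first bound needs proof. Write $G_k=\gamma_k\nabla f(x_{k-1},\xi_k)$ and

$$\zeta_k=\big(G_k\mathbf 1\{|G_k|\le\lambda\}-\gamma_k\nabla F(x_{k-1})\big)\mathbf 1\{x_{k-1}\in\mathcal N\}.$$

Given $\mathcal F_{k-1}$, its mean is $O(\gamma_k^p\lambda^{1-p})=o(\gamma_k)$. Its variance is $O(\gamma_k^2)$, and its centered moment of order $2p$ is $O(\lambda^p\gamma_k^p)$.

For martingale differences $d_k$, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11) gives

$$\mathbb E\max_l\Big|\sum_{k\le l}d_k\Big|^{2p}\le C\,\mathbb E\Big(\sum_k\mathbb E[|d_k|^2\mid\mathcal F_{k-1}]\Big)^p+C\sum_k\mathbb E|d_k|^{2p}.$$

Fix $t>0$ and divide $(j,\infty)$ into consecutive windows $I$ with $\sum_I\gamma_k\in[t,2t]$. For every window we obtain

$$\mathbb P\Big(\max_{l\in I}\Big|\sum_{k\in I,\,k\le l}\zeta_k\Big|>\rho/4\ \Big|\ \mathcal F_j\Big)\le C(\gamma_j+\lambda^p)\sum_{k\in I}\gamma_k^p.\tag{B.1}$$

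Summing over the windows meeting $(j,j']$ costs $C(\gamma_j+\lambda^p)W$. We show by induction that, outside these events, no exit occurs at a time $k\le j'$ with $k<\mathsf s$. Take $t$ small and $\rho\le t^2$.

If there is no exit before $k$, then $|\zeta_k|\le\rho/2$ and

$$|v_k|\le\beta\rho+(1-\beta)(\rho/2+C\gamma_k)\le\rho.$$

Let $i$ be the index just before the window containing $k$, and put $t'=\sum_{i<l\le k}\gamma_l$. By (1.4), $y$ moves by $O(t)$ during $[i,k]$, and so $y_k-y_i=-t'\nabla F(y_i)+O(t^2)$. Consequently, for $u\in[0,1]$,

$$F(y_i+u(y_k-y_i))\le F(y_i)-ut'|\nabla F(y_i)|^2+C_0t^2.$$

For small $t$, a full window decreases $F$ if it starts above $\ell$. Otherwise it increases $F$ by at most $C_0t^2$. Thus $F\le\ell+C_0t^2$ at window endpoints, and $F\le\ell+2C_0t^2<\min_{\partial O}F$ on the segment $[y_i,y_k]$. It follows that $y_k\in O$. ∎

### B.2. Proof of Proposition 3

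Let $N=\lceil(\log n)^5/\gamma_n\rceil$. On $[n-2N,n]$ we have $\gamma_k/\gamma_n\in[1,2]$.

**Step 1: return to a compact set.** Put $\mathcal E_k=1+F(y_k)-\inf F+|v_k|^2$. Since $|\nabla F|^2\le C(F-\inf F)$, Assumption 2.1 gives $\mathcal E_k\asymp1+|y_k|^2+|v_k|^2$. By (1.4) and Taylor's formula,

$$\begin{aligned}\mathbb E[\mathcal E_k\mid\mathcal F_{k-1}]&\le(1+C\gamma_k^2)\mathcal E_{k-1}-\tfrac12\gamma_k|\nabla F(y_{k-1})|^2-(1-\beta-C\gamma_k)|v_{k-1}|^2\\&\le(1-2c_1\gamma_k)\mathcal E_{k-1}-c_1|v_{k-1}|^2+C_1\gamma_k.\end{aligned}$$

In particular, $\sup_k\mathbb E\mathcal E_k<\infty$. Choose $\ell$ above all critical values and above $\inf F+C_1/c_1$. A small $\rho$ will be fixed in Step 3.

Outside $\{F(y)\le\ell,\ |v|\le\rho\}$, the last bound is at most $(1-c_1\gamma_k)\mathcal E_{k-1}$. Since $\mathcal E_k\ge1$, the chain misses this set throughout $[n-2N,n-N]$ with probability at most $Ce^{-c(\log n)^5}$. Apply Lemma 9 at the first visit, with $O=\{F<\ell+1\}$. Except with probability $CN\gamma_n^p$,

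$$y_k\in O,\qquad |v_k|\le\rho\qquad(n-N\le k\le n).\tag{B.2}$$

**Step 2: a function that increases near a saddle.** Define

$$\mathcal A_k\psi=-\nabla F\cdot\nabla\psi+\tfrac12\gamma_k\operatorname{tr}(S\nabla^2\psi).$$

Place a saddle at the origin. Write $x=(x_+,x_-)$, where $x_+$ is the component in the negative eigenspace of the Hessian. By the center-stable manifold theorem (Kelley, 1967), the $C^4$ field $-\nabla F$ is tangent near zero to a $C^3$ graph $x_+=g(x_-)$, with $g(0)=0$ and $Dg(0)=0$.

Set $w=x_+-g(x_-)$. The $C^1$ function $\Psi=-Dw\,\nabla F$ vanishes when $w=0$. In the coordinates $(w,x_-)$, the matrix $\partial_w\Psi(0)$ is positive definite. Integrating in $w$ gives $w\cdot\Psi\ge c|w|^2$ near zero. Assumption 2.2 also gives $\operatorname{tr}(Dw\,S\,Dw^\top)\ge c$ there.

With $q=|w|^2+K\gamma_n$, differentiation yields

$$\mathcal A_k\log q\ge\frac{2c|w|^2+\gamma_k(c-C|w|)}{q}-\frac{C\gamma_k|w|^2}{q^2}\ge c'>0,\tag{B.3}$$

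provided the constant $K$ is large and the neighborhood is small.

**Step 3: reaching a minimum.** Cover the saddles by finitely many such neighborhoods, with functions $q_i$. Choose smooth $\chi_i\ge0$ compactly supported in them, with $\sum_i\chi_i\ge1$ near the saddle set. Let $\chi$ be smooth, compactly supported and equal to one near $\overline O$. Set

$$\mathcal V=(\log n)^3\chi F-\sum_i\chi_i\log q_i.$$

Then $|\mathcal V|\le C(\log n)^3$ and $|\nabla^j\mathcal V|\le C\gamma_n^{-j/2}$ for $j=1,2,3$. On $O$, the product rule and (B.3) give

$$\begin{aligned}\mathcal A_k\mathcal V&\le-(\log n)^3|\nabla F|^2+C(\log n)|\nabla F|-c'\sum_i\chi_i+o(1)\\&\le-\tfrac12(\log n)^3|\nabla F|^2-c'\sum_i\chi_i+o(1).\end{aligned}$$

Let $U$ be a small open neighborhood of $J_0$. On $O\setminus U$, either $\sum_i\chi_i\ge1$ or $|\nabla F|\ge c$. Hence $\mathcal A_k\mathcal V\le-c_2<0$ there.

Put $p'=\min\{p,3\}$. The second-order Taylor remainder of $\mathcal V$ for an increment $e$ is at most $C(|e|/\sqrt{\gamma_n})^{p'}$. So, from a state in $\mathcal D=\{y\in O\setminus U,\ |v|\le\rho\}$, the expected increment of $\mathcal V(y)$ is at most

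$$\gamma_k\big(-c_2+C\gamma_n^{-1/2}|v|+C|S(y+bv)-S(y)|+C\gamma_n^{p'/2-1}\big).$$

The constants do not depend on $\rho\le1$. For small $\rho$, this is at most $-c_2\gamma_k/2+C\sqrt{\gamma_n}|v|$. The expected increment of $|v|$ is at most $-(1-\beta)|v|+C\gamma_k$. Therefore, for large $C'$, the function $\mathcal V(y)+C'\sqrt{\gamma_n}|v|$ has expected increment at most $-c_2\gamma_k/4$ on $\mathcal D$.

By optional stopping, from any state in $\mathcal D$ the probability of staying there for $C(\log n)^3/\gamma_n$ more steps is at most $1/2$. The probability of staying throughout $[n-N,n]$ is thus at most $e^{-c(\log n)^2}$.

On the event (B.2), leaving $\mathcal D$ means entering $U$ with $|v|\le\rho$. Apply Lemma 9 at that time, on a small ball around the minimum reached. If $U$ and $\rho$ are small enough, it gives $D_n(a_n)\le r$ except with probability $CN\gamma_n^p$. ∎

### B.3. Proof of Proposition 8

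We first describe what follows a jump.

**Lemma 10.** *Let $K\subset\mathfrak B_a$ be compact and let $R,r'>0$. There is $t>0$ such that, on $\{y_j\in K,\ |v_j|\le R\}$, we have $D_{j+\lceil t/\gamma_j\rceil}(a)\le r'$ with conditional probability at least $1-C\gamma_j^{p-1}$.*

*Proof.* The gradient flow converges to $a$ uniformly on $K$, so choose $t$ large. Apply (B.1) to the windows covering these steps, with $\lambda=1$ and $\mathcal N$ a large ball. Also exclude steps with $|G_k|>1$ taken from $\mathcal N$. The total cost is $C\gamma_j^{p-1}$.

As long as $x$ stays in $\mathcal N$, we then have $|v_k|\le\beta^{k-j}R+\rho$ and

$$y_k=y_j-\sum_{j<i\le k}\gamma_i\nabla F(y_{i-1})+O(\rho+\gamma_j).$$

By Gronwall's inequality, $y$ stays within $C_t(\rho+\gamma_j)$ of the flow. For small $\rho$, this both prevents exit from $\mathcal N$ and proves the claim. ∎

Now let $\lambda=n^{-\kappa_0/(2\theta)}$. Choose $p\in(\max\{2,\theta/2\},\theta)$ with $\gamma_n^{p-\theta}\le n^{\kappa_0/8}$. For the block $(n,n+N]$, the quantity $W$ in Lemma 2 is at most $Chn^{\kappa_0/8}$.

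By Proposition 3, $\mathbb P(D_n(a_n)>r')=o(h)$ for every fixed $r'$. It therefore suffices to work conditionally on $\mathcal F_n$, on $\{D_n(a)\le r'\}$.

Fix $\iota>0$. For each $a'\in J_0$, choose a finite union of closed balls $K_{a'}\subset\mathfrak B_{a'}-a$ with $\Lambda_a$-null boundary. Arrange that $K_a$ is a neighborhood of zero and that $K_*=(\bigcup_{a'}K_{a'})^c$ has $\Lambda_a(K_*)<\iota$. This is possible by Assumption 3.1.

Take $r$ small, and let $r',\mathsf e,\mathsf s$ be as in Lemma 2. Let $H=\{\mathsf s\le\mathsf e\wedge(n+N)\}$, and on $H$ denote the jump by $u=y_{\mathsf s}-y_{\mathsf s-1}$. Each of the following events has probability $o(h)$.

1. An exit occurs in the block before $\mathsf s$. Its probability is at most $C(\gamma_n+\lambda^p)W$.
2. The event $H$ occurs with $\mathsf s$ among the last $C/\gamma_n$ steps. Its probability is at most $C\lambda^{-p}\gamma_n^{p-1}$.
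3. The event $H$ occurs earlier and $u\in K_{a'}$ for some $a'$, but $a_{n+N}\ne a'$. Here $y_{\mathsf s}$ lies in a fixed compact subset of $\mathfrak B_{a'}$ and $v_{\mathsf s}$ is bounded. Lemmas 10 and 2 bound the probability by $C\lambda^{-p}W^2$.

Outside these events, the final label is $a$ if $H$ fails, and is $a'$ if $H$ occurs with $u\in K_{a'}$.

Let $K=K_*$, or $K=K_{a'}$ with $a'\ne a$. Since $K$ is bounded away from zero and $\lambda\to0$,

$$\mathbb P(H,\,u\in K\mid\mathcal F_n)=\sum_{k=n+1}^{n+N}\mathbb P\big(\mathsf s\wedge\mathsf e\ge k,\ -\gamma_k\nabla f(x_{k-1},\xi_k)\in K\mid\mathcal F_n\big).$$

The events $\{\mathsf s\wedge\mathsf e\ge k\}\in\mathcal F_{k-1}$ have probability tending to one uniformly, and on them $|x_{k-1}-a|\le r$. For small $r$ and large $n$, Assumption 3.1 shows that the sum differs from $h\Lambda_a(K)$ by at most $\iota h$.

Thus $|\mathbb P(a_{n+N}=a'\mid\mathcal F_n)-hQ(a,a')|\le C\iota h+o(h)$ for $a'\ne a$. The case $a'=a$ follows by summation. Since $\iota$ is arbitrary, the proof is complete. ∎

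## Appendix C. Proofs of the local results

We restart the chain from a Gaussian point, using the same observations. Contraction makes the restarted chain extremely close to the original one, and we can expand its density one step at a time.

Take $a=0$, $\phi=\phi_a$ and $\varepsilon=\sqrt{\gamma_n}$. Choose $\kappa>0$ with $(4p+4)\kappa<\min\{\delta,\alpha(p-2)/2,1-\alpha\}$, and set

$$T=n^{2\kappa},\quad L=\lceil n^{3\kappa}\rceil,\quad \lambda=n^{-4\kappa},\quad m=n-\lceil T/\gamma_n\rceil,\quad \omega=\varepsilon^{p-2}\lambda^{-p}.$$

Both $L\lambda$ and $\varsigma:=\varepsilon+\omega+T\tau_n$ are $O(n^{-c})$, and $T\omega\le CR_n$. For $m\le k\le n$, the ratio $\varrho_k=\gamma_k/\gamma_n$ is $1+O(T\tau_n)$.

### C.1. Construction of the coupling in Proposition 4

Let $\chi$ be a smooth cutoff supported inside the ball of Assumption 2.3 and equal to one near zero. Define

$$g_k=\chi\,\nabla f(\cdot,\xi_k)\,\mathbf 1\{\varepsilon M(\xi_k)\le\lambda\},\qquad M_k=M(\xi_k)\mathbf 1\{\varepsilon M(\xi_k)\le\lambda\}.$$

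The probability of any truncation in $(m,n]$ is at most $CT\omega$. Let $\|\cdot\|_*$ be the $C^{s+1}$ norm on $\mathbb R^d$. Then $e_k:=\gamma_k\|g_k\|_*\le C\varepsilon^2M_k\le C\varepsilon\lambda$.

**The velocity as a function of position.** We use a random version of Hadamard's graph transform. Suppose $v_{k-1}=V(y_{k-1})$. One step of (1.4), with gradient $g_k$, gives $y_k=y_{k-1}-H(y_{k-1})$ and $v_k=(\mathcal R_kV)(y_k)$, where

$$H=\gamma_kg_k\circ(\mathrm{id}+bV),\qquad \mathcal R_kV=(\beta V+(1-\beta)H)\circ(\mathrm{id}-H)^{-1}.$$

If $\|U\|_*$ is small, then $\mathrm{id}+U$ is a diffeomorphism and $\|(\mathrm{id}+U)^{-1}-\mathrm{id}\|_*\le C\|U\|_*$. The chain rule also gives $\|V\circ(\mathrm{id}+U)\|_*\le(1+C\|U\|_*)\|V\|_*$.

Replacing $V$ by $V'$ changes both $H$ and $(\mathrm{id}-H)^{-1}$ by at most $Ce_k\|V-V'\|_\infty$ in the supremum norm. With $\beta_1=(1+\beta)/2$, we obtain, for $V,V'$ of small norm,

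$$\|\mathcal R_kV\|_*\le\beta_1\|V\|_*+3e_k,\qquad \|\mathcal R_kV-\mathcal R_kV'\|_\infty\le\beta_1\|V-V'\|_\infty.\tag{C.1}$$

Let $V_k^{\rm full}=\mathcal R_k\cdots\mathcal R_{m+1}0$. Define $V_k$ in the same way, retaining only the last $L$ transforms if there are more than $L$. Then $V_k$ is measurable with respect to

$$\mathcal G_k=\sigma(\xi_j:\max\{m,k-L\}<j\le k),$$

and (C.1) gives

$$\|V_k-V_k^{\rm full}\|_\infty\le\beta_1^L,\qquad \|V_k\|_*\le C\varepsilon\lambda,\qquad \big\|\,\|V_k\|_*\big\|_{L^p}\le C\varepsilon^2.\tag{C.2}$$

Moreover,

$$(\mathcal R_jV)(0)=\beta V(0)+(1-\beta)\gamma_jg_j(0)+O\big(e_j(e_j+\|V\|_*)\big),$$

and $|\mathbb Eg_j(0)|\le C(\varepsilon/\lambda)^{p-1}\le C\varepsilon$. Taking expectations and iterating yields

$$|\mathbb EV_k(0)|\le C\varepsilon^3.\tag{C.3}$$

**Definition of $\widetilde Z_n$.** Let $z_m$ have density $\phi$ and be independent of all observations. With $H_k=\gamma_kg_k\circ(\mathrm{id}+bV_{k-1})$, put

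$$z_k=z_{k-1}-\varepsilon^{-1}H_k(\varepsilon z_{k-1}),\qquad \widetilde Z_n=z_n+\varepsilon^{-1}bV_n(\varepsilon z_n).$$

This vector is independent of $\mathcal F_m$.

**Comparison with $x_n$.** Let $(x_k^*,v_k^*)$ follow (1.2) from $(\varepsilon z_m,0)$ at time $m$. Choose a ball around zero on which $\chi=1$ and $F$ is strongly convex. By Lemma 2, on $\{D_m(0)\le r'\}$ both chains stay in this ball until time $n$, except with probability $CT\gamma_n^{p-1}$.

Write $d^x,d^y,d^v$ for their differences, so that $d^x=d^y+bd^v$. While both are in the ball, strong convexity and (1.4) give

$$\begin{aligned}\mathbb E[|d_k^y|^2\mid\text{past}]&\le|d_{k-1}^y|^2-c\gamma_k|d_{k-1}^x|^2+C\gamma_k|d_{k-1}^v|^2,\\ \mathbb E[|d_k^v|^2\mid\text{past}]&\le\beta|d_{k-1}^v|^2+C\gamma_k^2|d_{k-1}^x|^2.\end{aligned}\tag{C.4}$$

The sum contracts by a factor $1-c\gamma_k$, for every fixed $\beta<1$. Hence $\mathbb E[|x_n-x_n^*|^2;\text{ no exit}]\le Ce^{-cT}$.

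If there is neither exit nor truncation, then $v_k^*=V_k^{\rm full}(y_k^*)$. By (C.2), $|y_k^*-\varepsilon z_k|+\beta_1^L$ grows at step $k$ by a factor of at most $1+Ce_k$. Independence gives $\mathbb E\prod_k(1+Ce_k)\le e^{CT}$. On this event, $|x_n^*-\varepsilon\widetilde Z_n|$ therefore has expectation at most $C\beta_1^Le^{CT}$.

Since $n^\kappa\ll T\ll L$, Markov's inequality proves the coupling bound of Proposition 4.

### C.2. The effect of one step on a density

Let $\mathcal P_D$ be the space of multiples of $\phi$ by polynomials of degree at most $D$. In the coordinates of (2.1), give it the norm $\|\sum_\nu c_\nu\partial^\nu\phi\|=\sum_\nu|c_\nu|$. Operator bounds below refer to restrictions to a fixed $\mathcal P_D$, with constants depending on $D$.

Let $U$ be a field with $\sigma:=\|U\|_*/\varepsilon\le1$. Put $u(z)=\varepsilon^{-1}U(\varepsilon z)$, and let $\widehat u$ be its Taylor polynomial of degree $s-1$ at zero. Let $\mathcal T_U$ push densities forward by $\mathrm{id}+u$, and set

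$$\Delta_U\psi=\sum_{1\le|\nu|<s}\frac{(-1)^{|\nu|}}{\nu!}\partial^\nu(\widehat u^{\,\nu}\psi).$$

The operator $\Delta_U$ has norm $O(\sigma)$. It maps $\mathcal P_D$ into the functions in $\mathcal P_{D+s^2}$ with integral zero.

**Lemma 11.** *For $\psi\in\mathcal P_D$, $\|\mathcal T_U\psi-\psi-\Delta_U\psi\|_{L^1}\le C(\sigma^s+\sigma\varepsilon^s)\|\psi\|$.*

*Proof.* For a smooth compactly supported test function $G$, expand $G(z+u(z))$ to order $s-1$. The remainder, integrated against $\psi$, is a combination of averages over $t\in[0,1]$ of

$$\int\partial^\nu G(z+tu(z))\,u(z)^\nu\psi(z)\,dz,\qquad|\nu|=s.$$

Change variables to $z+tu(z)$ and integrate by parts $s$ times. Since $|\nabla^ju|\le\sigma\varepsilon^j$ for $j\le s+1$, the result is at most $C\sigma^s\|G\|_\infty\|\psi\|$.

In the lower-order terms, integrate by parts and replace $u$ by $\widehat u$. The bound $|\nabla^j(u-\widehat u)(z)|\le C\sigma\varepsilon^s|z|^{s-j}$, for $j<s$, gives the other error term. ∎

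Write $\Delta_k=\Delta_{-H_k}=\Delta_k^\circ+\Delta_k'$, where $\Delta_k^\circ=\Delta_{-\gamma_kg_k}$ depends only on $\xi_k$.

**Lemma 12.** *We have $\|\Delta_k\|\le C\varepsilon M_k\le C\lambda$ and $\mathbb E\|\Delta_k'\|^2\le C\varepsilon^6$. Moreover,*

$$\mathbb E\Delta_k=\gamma_k\big[\mathcal L_0+\varepsilon\mathcal L_1+(\varrho_k-1)\mathcal L_2+O(\varepsilon^2+\varepsilon T\tau_n+\omega)\big].\tag{C.5}$$

*Proof.* The first bound is immediate. The Taylor coefficients of degree $j$ of the two rescaled fields differ by at most $C\varepsilon^{j+1}M_k\|V_{k-1}\|_*$. As $M_k$ is independent of $V_{k-1}$, (C.2) gives the second bound.

We next show that $\mathbb E\Delta_k'=O(\varepsilon^4)$. Terms with $|\nu|\ge2$, or involving a coefficient of positive degree, are $O(\varepsilon^2M_k^2\|V_{k-1}\|_*)$. Their expectations are $O(\varepsilon^4)$. The only remaining coefficient is

$$-\varepsilon^{-1}\gamma_kb\,Dg_k(0)V_{k-1}(0)+O(\varepsilon M_k\|V_{k-1}\|_*^2).$$

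Its expectation is $O(\varepsilon^4)$ by independence and (C.3).

For $\Delta_k^\circ$, the rescaled field is $-\varrho_k\varepsilon g_k(\varepsilon z)$. Removing the truncation in a term with $|\nu|=i<p$ changes its expectation by

$$O\big(\varepsilon^i\,\mathbb E[M^i;\,\varepsilon M>\lambda]\big)=O(\varepsilon^2\omega).$$

After this removal, the terms of order $\varepsilon$ vanish because $\nabla F(0)=0$. Those of order $\varepsilon^2$ sum to $\gamma_k(\mathcal L_0+(\varrho_k-1)\mathcal L_2)$. For $p>3$, those of order $\varepsilon^3$ sum to $\gamma_k\varepsilon(\mathcal L_1+O(T\tau_n))$. For $p\le3$ they are absorbed in the error, since $\varepsilon\le\omega$. All other terms are $O(\varepsilon^4)$. ∎

### C.3. Completion of the proof of Proposition 4

Let $\mu_k$ be the conditional density of $z_k$ given $\mathcal G_k$. The field $H_k$ is measurable with respect to $\mathcal G_{k-1}\vee\sigma(\xi_k)$, which contains $\mathcal G_k$. Since $\xi_k$ is independent of the past,

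$$\mu_m=\phi,\qquad \mu_k=\mathbb E[\mathcal T_{-H_k}\mu_{k-1}\mid\mathcal G_k].\tag{C.6}$$

This linear recursion does not increase the norm $\mathbb E\|\cdot\|_{L^1}$. It is therefore enough to solve it approximately.

**An approximate solution.** We construct deterministic terms $q_k^{(j)}$ and centered $\mathcal G_k$-measurable terms $\widetilde q_k^{(j)}$, all in $\mathcal P_{js^2}$. Start with $q_k^{(0)}=\phi$ and $\widetilde q_k^{(0)}=0$. Write $\psi_k^{(j)}=q_k^{(j)}+\widetilde q_k^{(j)}$. With zero initial values at $k=m$, define

$$\begin{aligned}q_k^{(j+1)}&=(I+\gamma_k\mathcal L_0)q_{k-1}^{(j+1)}+(\mathbb E\Delta_k-\gamma_k\mathcal L_0)q_{k-1}^{(j)}+\mathbb E[\Delta_k'\widetilde q_{k-1}^{(j)}],\\ \widetilde q_k^{(j+1)}&=\mathbb E[\widetilde q_{k-1}^{(j+1)}+\Delta_k\psi_{k-1}^{(j)}\mid\mathcal G_k]-\mathbb E[\Delta_k\psi_{k-1}^{(j)}].\end{aligned}\tag{C.7}$$

The forcing terms in the first line have integral zero. On such functions, (2.1) gives $\|I+\gamma_k\mathcal L_0\|\le1-c\gamma_k$. By Lemma 12,

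$$\sup_k\|q_k^{(j+1)}\|\le C\varsigma\sup_k\|q_k^{(j)}\|+C\varepsilon\sup_k\big(\mathbb E\|\widetilde q_k^{(j)}\|^2\big)^{1/2}.\tag{C.8}$$

In the second line, a centered term introduced at time $i$ vanishes by time $i+L$. By then, every observation on which it depends has been integrated out. Thus $\widetilde q_k^{(j+1)}$ is a sum of at most $L$ conditional expectations of such terms.

Put $\mathsf N_j=\sup_k(\|q_k^{(j)}\|+\operatorname{ess\,sup}\|\widetilde q_k^{(j)}\|)$. The preceding observations and Lemma 12 give

$$\mathsf N_j\le C_j(\varsigma+L\lambda)^j,\qquad \big(\mathbb E\|\widetilde q_k^{(j)}\|^2\big)^{1/2}\le C_jL\varepsilon.\tag{C.9}$$

Choose a fixed $J$ with $\mathsf N_J\le\varepsilon^p$ for large $n$, and let $\psi_k=\sum_{j\le J}\psi_k^{(j)}$. Then $\|\psi_k\|\le C$. Independence gives $\mathbb E[\Delta_k^\circ\widetilde q_{k-1}^{(j)}]=0$, so summing (C.7) yields

$$\psi_k=\mathbb E[(I+\Delta_k)\psi_{k-1}\mid\mathcal G_k]-\mathbb E[\Delta_k\psi_{k-1}^{(J)}\mid\mathcal G_k]+\gamma_k\mathcal L_0q_{k-1}^{(J)}.$$

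The last two terms are $O(\varepsilon^p)$. For both $U=-H_k$ and $U=bV_n$, we have $\sigma\le C\lambda\le1$ and $\|\sigma\|_{L^p}\le C\varepsilon$. The error in Lemma 11 thus also has expectation $O(\varepsilon^p)$. Comparing with (C.6), we obtain

$$\mathbb E\|\mu_n-\psi_n\|_{L^1}\le C(n-m)\varepsilon^p\le CR_n.$$

The density of $\widetilde Z_n$ is $\mathbb E[\mathcal T_{bV_n}\mu_n]$. By Lemma 11, it is within $CR_n$ in $L^1$ of

$$P_{n,a}\phi:=\mathbb E[(I+\Delta_{bV_n})\psi_n].$$

This defines a polynomial with bounded degree and coefficients.

**The leading terms.** By (C.2) and (C.3), $\mathbb E\Delta_{bV_n}=O(\varepsilon^2)$ and $\mathbb E\|\Delta_{bV_n}\|^2=O(\varepsilon^2)$. Together with (C.8) and (C.9), this gives

$$P_{n,a}\phi=\phi+q_n^{(1)}+O(\varsigma^2+L\varepsilon^2).$$

By (C.5),

$$q_n^{(1)}=\sum_{k=m+1}^n\gamma_k\prod_{i=k+1}^n(I+\gamma_i\mathcal L_0)\big[\varepsilon\mathcal L_1\phi+(\varrho_k-1)\mathcal L_2\phi\big]+O(\varepsilon^2+\varepsilon T\tau_n+\omega).$$

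On an eigenfunction with eigenvalue $-l<0$, the product equals $w_k=\prod_{i=k+1}^n(1-l\gamma_i)$. It satisfies $l\gamma_kw_k=w_k-w_{k-1}$, so $\sum_k\gamma_kw_k=l^{-1}+O(e^{-cT})$.

Also $\varrho_k-\varrho_{k+1}=\alpha\tau_n\gamma_k(1+O(T\tau_n))$ and $\varrho_n=1$. Summation by parts gives

$$\sum_k\gamma_kw_k(\varrho_k-1)=l^{-1}\sum_{k=m}^{n-1}w_k(\varrho_k-\varrho_{k+1})+O(e^{-cT})=\alpha\tau_nl^{-2}+O(T\tau_n^2).$$

Consequently,

$$P_{n,a}\phi=\phi-\varepsilon\mathcal L_0^{-1}\mathcal L_1\phi+\alpha\tau_n\mathcal L_0^{-2}\mathcal L_2\phi+O(L\varepsilon^2+T^2\tau_n^2+\omega).$$

By the choice of $\kappa$, this implies (2.3). ∎

### C.4. Proof of Proposition 7

Take $a=0$. Lemma 9, and hence Lemma 2 for small $r$, applies with $p=2$. Fix a large $j$, and put $G_j=\{D_j(0)\le r'\}$. Let $I_k$ indicate that $G_j$ occurs and $D_i(0)\le r$ for $j\le i\le k$. Then $\mathbb P(G_j,I_\infty=0)\le Cj^{1-2\alpha}$.

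The calculation (C.4), applied to $(y_k,v_k)$ itself, holds with an additional $C\gamma_k^2$ in each line. It gives $\mathbb E[I_k|x_k|^2]=O(\gamma_k)$ and $\mathbb E[I_k|v_k|^2]=O(\gamma_k^2)$. Define

$$\overline y_j=0,\qquad \overline y_k=(I-\gamma_kA)\overline y_{k-1}-\gamma_k\nabla f(0,\xi_k).$$

On $\{I_\infty=1\}$, the difference $y_k-\overline y_k$ follows a linear recursion with the same matrices and two forcing terms. The first is $-\gamma_kI_{k-1}(\nabla F(x_{k-1})-Ay_{k-1})$, whose $L^1$ norm is $o(\gamma_k^{3/2})$. The second is a martingale difference with variance $O(\gamma_k^3)$. Hence $x_n-\overline y_n=o_{\mathbb P}(\sqrt{\gamma_n})$ on that event.

The vector $\overline y_n/\sqrt{\gamma_n}$ is independent of $\mathcal F_j$. It is a weighted sum of i.i.d. centered square-integrable vectors. The weights tend to zero uniformly and have bounded sum of squares. The covariance recursion and $\gamma_{k-1}-\gamma_k=o(\gamma_k^2)$ show that its covariance tends to $\Sigma_a$. By the Lindeberg–Feller theorem, it converges to $N(0,\Sigma_a)$.

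Finally, $\mathbb P(E\setminus G_j)\to0$, so there are $\mathcal F_j$-measurable events $E_j\subseteq G_j$ with $\mathbb P(E\triangle E_j)\to0$. Apply the preceding limit on $E_j$, and let $j\to\infty$. ∎
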